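# A Short Proof that the Optimal Distributed LQ Regulator Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furieri, Zheng and Kamgarpour showed that every Quadratically Invariant (QI) finite-horizon Linear Quadratic (LQ) problem is gradient dominated on its sublevel sets, and deduced a sample-complexity bound for model-free learning. We give short, self-contained proofs of both results. The first follows from a dimension count and the expansion of one square, which also yield an explicit constant. The second follows from a reflection of the sphere and one induction, without smoothed costs, stopping times or martingales. We keep the original constants and need only two of the seven original conditions on the stepsize and the smoothing radius.

## 1. Introduction

Policy-gradient methods tune a controller from observed costs, without identifying the plant. Their analysis must cope with a cost that is not convex in the controller. For centralized LQ control, Fazel et al. (2018) overcame this obstacle by proving *gradient dominance*: the squared norm of the gradient bounds the optimality gap.

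Furieri, Zheng and Kamgarpour (2020), henceforth FZK, carried this approach over to distributed output feedback in finite horizon, where the controller must lie in a prescribed subspace. Their main result (their Theorem 2) gives gradient dominance on every sublevel set when the subspace is QI. Their Theorem 4 turns this property into a guarantee for a learning algorithm that observes one noisy cost per iteration. This paper reproves both theorems in full.

**Our contributions.** First, we derive the main theorem without constructing an equivalent convex program. By a dimension count, the difference between any two admissible closed-loop trajectories is *exactly* a directional derivative of the first one. Expanding the cost then gives both gradient dominance and uniqueness of the stationary point. Second, we bound the failure probability of the algorithm directly, by induction on the number of remaining iterations. Neither proof invokes an outside result beyond elementary linear algebra, calculus and probability.

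**Related work.** QI is due to Rotkowitz and Lall (2006), and the polarization step in Appendix B is theirs. Furieri and Kamgarpour (2019) proved that sublevel sets are bounded and that stationary points are optimal under strong QI. The closest proof to ours is that of FZK, which transfers gradient dominance from a strongly convex program in the Youla parameter. We also use the fact that trajectories are affine in that parameter. General transfer principles were later given by Sun and Fazel (2021) and Fatkhullin et al. (2024); see also Watanabe and Zheng (2025). They take a convex reformulation as their input, so applying them here still requires constructing it. Completing a square in an exact cost difference follows Fazel et al. (2018). Our argument is also related to gradient dominance for least squares with a nondegenerate Jacobian (Nesterov and Polyak, 2006).

The learning analysis of FZK adapts that of Malik et al. (2018), which uses the smoothing identity of Flaxman et al. (2005) and a stopped supermartingale. Our one-step inequality has the same form as theirs. Among recent analyses, Song et al. (2026) obtain almost-sure rates, and Li and Xie (2026) obtain polylogarithmic dependence on the confidence level. Both use martingale tools, and we do not pursue these stronger guarantees. Our induction is borrowed from stochastic safety verification, where bounds of the type in Kushner (1967) can be derived by dynamic programming (Laurenti and Lahijanian, 2023; Chen et al., 2025). The reflection is an instance of the classical device of antithetic variables.

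## 2. Background and Problem Statement

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\mathbb S_r$ is the sphere of radius $r$ about the origin of $\mathbb R^d$.

### 2.1. The LQ problem on a subspace of controllers

Over a horizon $N\ge1$, consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t .$$
Stack the signals as $\mathbf y=(y_0,\dots,y_N)$, $\mathbf u=(u_0,\dots,u_{N-1})$, $\mathbf w=(x_0,w_0,\dots,w_{N-1})$ and $\mathbf v=(v_0,\dots,v_N)$.

As in FZK, $\mathbf w$ and $\mathbf v$ are independent, $\mathbb E\mathbf v=0$, $\|\mathbf w\|\le W$ and $\|\mathbf v\|\le V$. The least eigenvalues $\lambda_{\mathbf w}$ of $\mathbb E[\mathbf w\mathbf w^{\mathsf T}]$ and $\lambda_{\mathbf v}$ of $\mathbb E[\mathbf v\mathbf v^{\mathsf T}]$ are positive. Put
$$D=\max\{W^2/\lambda_{\mathbf w},\,V^2/\lambda_{\mathbf v}\}\ge1 .$$

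Eliminating the state gives
$$\mathbf y=G\mathbf u+\xi,\qquad \xi=G_0\mathbf w+\mathbf v,$$
where $G=\mathbf{CP}_{12}$ and $G_0=\mathbf{CP}_{11}$ in the notation of FZK. The block $G_{t,s}$ vanishes unless $s<t$.

A controller $\mathbf u=K\mathbf y$ is *causal* if $K_{t,s}=0$ for $s>t$. In that case $KG$ and $GK$ are strictly block lower triangular, so their $(N+1)$-th powers vanish. The closed-loop trajectory is therefore
$$(\mathbf y,\mathbf u)=(\xi+GQ_K\xi,\;Q_K\xi),\qquad Q_K=(I-KG)^{-1}K=K(I-GK)^{-1}=\sum_{j=0}^{N}(KG)^jK. \tag{1}$$

Let $\mathcal K$ be a subspace of causal controllers, of dimension $d\ge1$. The problem is to minimize over $\mathcal K$ the cost
$$J(K)=\mathbb E\big[\mathbf y^{\mathsf T}\mathbf M\mathbf y+\mathbf u^{\mathsf T}\mathbf R\mathbf u\big],$$
where $\mathbf M\succeq0$ and $\mathbf R\succ0$ are the block-diagonal weights. The optimal value is $J^\star\ge0$.

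Fix any basis of $\mathcal K$, not necessarily orthonormal. Let $K_z$ be the controller with coordinates $z\in\mathbb R^d$, and set $f(z)=J(K_z)$. By (1), $f$ is a polynomial. Given $z_0\in\mathbb R^d$ and $\delta>0$, write
$$\Delta_0=f(z_0)-J^\star,\qquad \mathcal G=\{z:\ f(z)-J^\star\le10\Delta_0/\delta\}.$$

## 3. Local Gradient Dominance for QI Problems

The subspace $\mathcal K$ is QI if $KGK\in\mathcal K$ for all $K\in\mathcal K$. Our constant involves the positive quantities
$$\alpha=\lambda_{\min}(\mathbf R)\,\lambda_{\mathbf v},\qquad \sigma=\min_{\|z\|=1}\|K_z\|_F,\qquad \kappa(c)=\sum_{j=0}^N\big(\|G\|\sqrt{c/\alpha}\big)^j .$$

**Theorem 1** (FZK, Theorem 2, with an explicit constant). *Suppose that $\mathcal K$ is QI. Then, for every $z_0\in\mathbb R^d$ and $\delta>0$:*

1. *the set $\mathcal G$ is compact;*
2. *$f$ has exactly one stationary point;*
3. *with $\mu_\delta=4\alpha\sigma^2/\kappa(J^\star+10\Delta_0/\delta)^4$,*
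$$\mu_\delta\,(f(z)-J^\star)\le\|\nabla f(z)\|^2\qquad\text{for all }z\in\mathcal G. \tag{2}$$

The proof is in Appendix B and uses the two norm bounds of Appendix A. Its idea is that, under QI, the derivative of $K\mapsto Q_K$ is an injective linear map of $\mathcal K$ into itself, and hence is onto. The linearization at any one controller thus reaches every admissible trajectory.

For comparison, the original proof expands the cost in two sets of coordinates. It relies on the QI theorem for a nonlinear bijection of $\mathcal K$, imports three properties of strongly convex functions, and bounds the Jacobian of the bijection by compactness. We need only the inclusion $Q_K\in\mathcal K$, which we prove in two lines, and a single inequality.

FZK leave undecided whether a constant valid on all of $\mathbb R^d$ exists in their example. Appendix B.2 shows that it does not, so the restriction to sublevel sets is necessary.

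## 4. Learning the Optimal Constrained Controller

The algorithm is that of FZK.

> **Algorithm 1.** Given $z_0$, a stepsize $\eta>0$, a radius $r>0$ and an integer $T$, repeat for $i=0,\dots,T-1$ with fresh independent randomness:
>
> 1. Draw $\omega$ uniformly from $\mathbb S_r$.
> 2. Run the system once with the controller $K_{z_i+\omega}$ and record $\hat f=\mathbf y^{\mathsf T}\mathbf M\mathbf y+\mathbf u^{\mathsf T}\mathbf R\mathbf u$.
> 3. Set $z_{i+1}=z_i-\eta g$, where $g=(d/r^2)\,\hat f\,\omega$.
>
> Return $K_{z_T}\in\mathcal K$.

### 4.1. Sample-complexity bounds

In this section $\mathcal K$ need not be QI. We require only two of the conclusions of Theorem 1.

**Assumption 1.** The set $\mathcal G$ is compact.

**Assumption 2.** Inequality (2) holds for some $\mu_\delta>0$.

Let $M_\delta>0$ be any upper bound for $\|\nabla^2f\|$ on the open set
$$\mathcal U=\{z:\ f(z)-J^\star<10\Delta_0/\delta\}\subseteq\mathcal G .$$
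Such a bound exists by Assumption 1. In particular, the local Lipschitz constant of $\nabla f$ on $\mathcal G$ that FZK call $M_\delta$ is an admissible choice.

**Theorem 2** (FZK, Theorem 4, with fewer conditions). *Let $\epsilon>0$ and $0<\delta<1$, and suppose that Assumptions 1 and 2 hold. Choose*
$$r\le\frac1{2M_\delta}\sqrt{\frac{\epsilon\mu_\delta\delta}{5}},\qquad \eta\le\frac{\epsilon\mu_\delta\delta^3r^2}{16000\,M_\delta d^2D^2f(z_0)^2},\qquad T=\Big\lceil\frac4{\eta\mu_\delta}\log\frac{4\Delta_0}{\delta\epsilon}\Big\rceil, \tag{3}$$
*with $T=0$ if $4\Delta_0\le\delta\epsilon$. Then the output of Algorithm 1 satisfies $J(K_{z_T})-J^\star\le\epsilon$ with probability greater than $1-\delta$.*

The proof is in Appendix C. FZK impose the same two inequalities, together with five more on $\eta$ and $r$ and one on $\epsilon$. Their statement is therefore a special case. By Theorem 1, the guarantee applies to every QI problem.

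The proof also repairs two steps of the original argument. Lemma 11 of FZK applies a Lipschitz bound at perturbed points that may lie outside $\mathcal G$, where that bound was not stated. We work on a lower sublevel set, whose perturbed points stay in $\mathcal G$. Their Lemma 12 omits the cross term between $\mathbf w$ and $\mathbf v$ in the realized cost. We include this term, and the original constants still suffice.

## 5. Conclusions

Under QI, the linearized closed loop reaches every admissible trajectory, and gradient dominance follows by expanding a square. The learning guarantee then needs one descent inequality and one induction. Our constant $\mu_\delta$ can decay exponentially with the horizon. It would be useful to know which stability assumptions prevent this.

## Appendix A. Two bounds from the cost function

Since $\mathbb E[\xi\xi^{\mathsf T}]\succeq\mathbb E[\mathbf v\mathbf v^{\mathsf T}]\succeq\lambda_{\mathbf v}I$, every matrix $X$ of the size of a controller satisfies
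$$\mathbb E\big[(X\xi)^{\mathsf T}\mathbf R\,(X\xi)\big]\ge\alpha\|X\|_F^2. \tag{4}$$

Let $K$ be causal with $J(K)\le c$. By (4), $\|Q_K\|_F\le\sqrt{c/\alpha}$. By (1), $Q_K$ is causal and
$$I-GK=(I+GQ_K)^{-1}=\sum_{j=0}^N(-GQ_K)^j,\qquad I-KG=(I+Q_KG)^{-1}=\sum_{j=0}^N(-Q_KG)^j .$$
Together with $K=Q_K(I-GK)$, this gives
$$\|I-GK\|\le\kappa(c),\qquad\|I-KG\|\le\kappa(c),\qquad\|K\|_F\le\kappa(c)\sqrt{c/\alpha}. \tag{5}$$

## Appendix B. QI and local gradient dominance

### B.1. Proof of Theorem 1

The sublevel sets of $f$ are closed, and they are bounded by (5). This proves statement 1. It also shows that $f$ has a minimizer, and hence a stationary point.

**Counting dimensions.** For $K,Y\in\mathcal K$, QI gives
$$KGY+YGK=(K+Y)G(K+Y)-KGK-YGY\in\mathcal K .$$
For $Y=(KG)^jK$ the left side is $2(KG)^{j+1}K$. Hence $Q_K\in\mathcal K$, by induction and (1).

Next, for $K,K'\in\mathcal K$, the two closed forms in (1) give
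$$(I-KG)(Q_{K'}-Q_K)(I-GK')=(I-KG)K'-K(I-GK')=K'-K. \tag{6}$$
Taking $K'=K+sE$ with $E\in\mathcal K$, we obtain
$$\frac{d}{ds}Q_{K+sE}\Big|_{s=0}=(I-KG)^{-1}E\,(I-GK)^{-1}. \tag{7}$$
The left side of (7) lies in $\mathcal K$, being the derivative of a curve in $\mathcal K$. The right side is linear and injective in $E$. As $E$ ranges over the finite-dimensional space $\mathcal K$, the derivative (7) therefore takes every value in $\mathcal K$.

**Expanding the square.** Fix $z,z'\in\mathbb R^d$ and $c\ge f(z)$. Put $K=K_z$ and $X=Q_{K_{z'}}-Q_K\in\mathcal K$. Choose $e\in\mathbb R^d$ so that (7) equals $X$ for $E=K_e$. By (5),
$$\sigma\|e\|\le\|K_e\|_F=\|(I-KG)X(I-GK)\|_F\le\kappa(c)^2\|X\|_F. \tag{8}$$

Let $\tau(z)=(\mathbf y,\mathbf u)$ be the random trajectory under $K_z$. Then $f(z)=\langle\tau(z),\tau(z)\rangle$ for the symmetric bilinear form
$$\langle(\mathbf y,\mathbf u),(\mathbf y',\mathbf u')\rangle=\mathbb E\big[\mathbf y^{\mathsf T}\mathbf M\mathbf y'+\mathbf u^{\mathsf T}\mathbf R\mathbf u'\big].$$
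By (1) and the choice of $e$, the pair $\dot\tau=(GX\xi,X\xi)$ is both the difference $\tau(z')-\tau(z)$ and the derivative of $\tau$ at $z$ in the direction $e$. Hence
$$f(z')=f(z)+2\langle\tau(z),\dot\tau\rangle+\langle\dot\tau,\dot\tau\rangle=f(z)+\nabla f(z)^{\mathsf T}e+\langle\dot\tau,\dot\tau\rangle .$$
Using (8) and (4), and then maximizing over $\|X\|_F$, we get
$$f(z)-f(z')\;\le\;\frac{\kappa(c)^2}{\sigma}\|\nabla f(z)\|\,\|X\|_F-\alpha\|X\|_F^2\;\le\;\frac{\kappa(c)^4}{4\alpha\sigma^2}\|\nabla f(z)\|^2. \tag{9}$$

Statement 3 is (9) with $z'$ a minimizer and $c=J^\star+10\Delta_0/\delta$.

For statement 2, let $\nabla f(z)=0$ and $z'\ne z$. Then $X\ne0$ by (6), so the first inequality in (9) gives $f(z)<f(z')$. Thus any stationary point is the strict global minimizer. ∎

### B.2. Example with no global constant

Take a scalar system with $N=2$, $A_t=B_t=C_t=1$, $\mathbf M=0$ and $\mathbf R=I$. Let $x_0$ and all the noises be independent and centered, with unit variance. Allow all causal controllers, $u_0=z_1y_0$ and $u_1=z_2y_0+z_3y_1$. This subspace is QI.

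With $s=4(z_2+z_1z_3)+2z_3$, we have
$$f=2z_1^2+\tfrac18s^2+\tfrac52z_3^2,\qquad \nabla f=\big(4z_1+sz_3,\ \ s,\ \ 5z_3+sz_1+\tfrac12s\big).$$
This is the polynomial displayed in Appendix B.2 of FZK. Put $z_1=-\sqrt{20}\,z_3/4$ and choose $z_2$ so that $s=\sqrt{20}$. Then $\|\nabla f\|^2=25$, while $f\to\infty$ as $z_3\to\infty$. So no positive constant satisfies (2) on all of $\mathbb R^3$.

## Appendix C. Proof of Theorem 2

If $4\Delta_0\le\delta\epsilon$, then $z_0$ is already $\epsilon$-optimal. We therefore assume $\delta\epsilon<4\Delta_0$. Abbreviate $\mu=\mu_\delta$, $M=M_\delta$ and $F=f-J^\star\ge0$, and set
$$\theta=\frac{5\Delta_0}{2\delta},\qquad \rho=\sqrt{\frac{2\Delta_0}{M}},\qquad \Gamma=\frac{20\,dDf(z_0)}{\delta r},\qquad a=\frac{\eta\mu}2,\qquad b=\frac{a\epsilon\delta}{10}.$$
Then $\Delta_0<\theta$ and $\mathcal U=\{F<4\theta\}$. The two inequalities in (3) read
$$M^2r^2\le\frac{\epsilon\mu\delta}{20},\qquad M\eta\Gamma^2\le\frac{\epsilon\mu\delta}{40}. \tag{10}$$

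### C.1. One iteration

**Lemma 3.** *If $F(z)\le\theta$, the closed ball of radius $\rho$ about $z$ lies in $\mathcal U$. Moreover, $\eta\Gamma\le r\le\rho$ and $a\le\frac12$.*

*Proof.* Suppose that the ball meets the complement of $\mathcal U$, and let $z+h$ be a point of that closed set nearest to $z$. The open segment from $z-h$ to $z+h$ lies in $\mathcal U$. Taylor's formula gives the contradiction
$$4\theta\le F(z+h)+F(z-h)\le2F(z)+M\|h\|^2\le2\theta+2\Delta_0<4\theta .$$

In particular, we may move a distance $\rho$ from $z_0$ against the gradient. This gives $0\le\Delta_0-\rho\|\nabla f(z_0)\|+M\rho^2/2$, that is, $\|\nabla f(z_0)\|^2\le2M\Delta_0$. By (2), $\mu\le2M$.

Hence $\epsilon\mu\delta\le8M\Delta_0$, and (10) yields $Mr^2\le\Delta_0$ and $\eta\Gamma^2\le\Delta_0$. The first of these gives $r\le\rho$. Since $\Gamma r\ge20\Delta_0$, the second gives $\eta\Gamma\le r$. Finally, $a\le\eta M\le Mr^2/(\Gamma r)\le\frac1{20}$. ∎

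**Lemma 4.** *If $F(z)\le\theta$, one iteration from $z$ satisfies $\mathbb E\,F(z-\eta g)\le(1-a)F(z)+b$.*

*Proof.* **Size of $g$.** For a fixed controller $K$, the realized cost has the form $\|\Phi\mathbf w+\Psi\mathbf v\|^2$, by (1). It is at most $2W^2\|\Phi\|_F^2+2V^2\|\Psi\|_F^2$, while its mean $J(K)$ is at least $\lambda_{\mathbf w}\|\Phi\|_F^2+\lambda_{\mathbf v}\|\Psi\|_F^2$. As $z+\omega\in\mathcal U$ by Lemma 3,
$$0\le\hat f\le2Df(z+\omega)\le2D\,(J^\star+10\Delta_0/\delta)\le20Df(z_0)/\delta .$$
Thus $\|g\|\le\Gamma$.

**Mean of $g$.** Write $\nabla f(z)=\gamma n$ with $\gamma\ge0$ and $\|n\|=1$. Put $s=n^{\mathsf T}\omega$, so that $\mathbb E s^2=r^2/d$. The reflection $\omega\mapsto\omega'=\omega-2sn$ preserves the uniform law on $\mathbb S_r$ and changes the sign of $s$.

On the ball of radius $r$ about $z$ we have $n^{\mathsf T}\nabla f\ge\gamma-Mr$. The mean value theorem on the chord from $z+\omega'$ to $z+\omega$ therefore gives
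$$s\,\big(f(z+\omega)-f(z+\omega')\big)\ge2s^2(\gamma-Mr).$$
By the symmetry, the left side has mean $2\,\mathbb E[s f(z+\omega)]$. Since $\mathbb E[\hat f\mid\omega]=f(z+\omega)$, we conclude that $n^{\mathsf T}\mathbb Eg\ge\gamma-Mr$.

**Descent.** The step has length at most $\eta\Gamma\le\rho$, so Taylor's formula applies along it:
$$\mathbb E\,F(z-\eta g)\le F(z)-\eta\gamma(\gamma-Mr)+\tfrac12M\eta^2\Gamma^2\le F(z)-\tfrac\eta2\gamma^2+\tfrac\eta2\big(M^2r^2+M\eta\Gamma^2\big).$$
Here $\gamma^2\ge\mu F(z)$ by (2), and the last term is at most $\frac3{40}a\epsilon\delta\le b$ by (10). ∎

### C.2. The failure probability

Let $p_k(z)$ be the probability that $k$ iterations started at $z$ end at a point where $F>\epsilon$. We claim that, for all $z\in\mathbb R^d$ and $k\ge0$,
$$p_k(z)\le c_kF(z)+b\sum_{j=0}^{k-1}c_j,\qquad\text{where } c_k=\frac{(1-a)^k}{\epsilon}+\frac1\theta. \tag{11}$$

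For $k=0$ this holds because $p_0(z)\le F(z)/\epsilon$. Assume it for $k$. If $F(z)>\theta$, the bound for $k+1$ exceeds $1$ and so holds trivially. If $F(z)\le\theta$, we condition on the first iteration and apply Lemma 4:
$$p_{k+1}(z)=\mathbb E\,p_k(z-\eta g)\le c_k\big((1-a)F(z)+b\big)+b\sum_{j=0}^{k-1}c_j .$$
Since $(1-a)c_k\le c_{k+1}$, this proves (11).

Finally, put $x=4\Delta_0/(\delta\epsilon)>1$, so that $T=\lceil(2/a)\log x\rceil$. Because $x-2\log x\ge2-2\log2>\frac12\ge a$, we have $\log x\le aT\le x$. Evaluating (11) at $z_0$ gives
$$p_T(z_0)\le\frac{\Delta_0\exp(-aT)}{\epsilon}+\frac{\Delta_0}{\theta}+\frac{b}{a\epsilon}+\frac{Tb}{\theta}\le\frac\delta4+\frac{2\delta}5+\frac\delta{10}+\frac{4\delta}{25}=0.91\,\delta<\delta .$$
This proves Theorem 2. ∎
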